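\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\talg}{\tilde{\mathcal{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{A Simple Proof of Near-Optimal Unlearning Rates\\ for Smooth Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

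\begin{abstract}
A model owner who is asked to delete training data must produce a model that could plausibly have been trained without it. Regehr, Kamath, and Lowy determined the statistical cost of this requirement for smooth strongly convex losses, up to the condition number. For $m$ deletions from $n$ samples in dimension $d$, the optimal excess risk under $(\eps,\delta)$-unlearning is of order $1/n+(m/n)^2e^{-2\eps/(d+2)}$. We give short, self-contained proofs of both their upper bound and their lower bound.

For the upper bound, we draw a uniform point from a ball around the retrained model and usually shrink it toward the full-data model, which is first clipped to that ball. The analysis needs no stability or generalization theorem. For the lower bound, we replace the packing argument by a comparison of two second moments. Neither proof splits into cases, and the lower bound extends from $\delta\le1/5$ to every fixed $\delta<1$.
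\end{abstract}

\section{Introduction}

People may withdraw their data after a model has been trained on it. Machine unlearning~\cite{cy15} studies how to honor such requests, and its certified form~\cite{gghv20,saks21} asks that the updated model be hard to tell apart from one that never saw the withdrawn data.

Our setting is stochastic convex optimization (SCO). A dataset $Z$ consists of $n$ independent draws from an unknown distribution $P$, and a model $w$ in a convex set $\WW\subseteq\R^d$ is judged by its \emph{excess population risk}
\[
    F_P(w)-F_P^*,\qquad\text{where}\quad F_P(w):=\E_{z\sim P}[f(w,z)],\quad F_P^*:=\min_{\WW}F_P .
\]
A request names a set $U\subseteq Z$ of at most $m$ samples. The response must be $(\eps,\delta)$-indistinguishable from the \emph{dry run}, in which the algorithm is given $Z\setminus U$ and an empty request.

Retraining on $Z\setminus U$ meets this requirement exactly, but an adversarial request can then add $(m/n)^2$ to the risk. Regehr, Kamath, and Lowy~\cite{rkl26} showed how much of this penalty can be avoided. For smooth strongly convex losses, they proved that the minimax rate is
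\begin{equation}\label{eq:rate}
    \frac1n+\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}
\end{equation}
up to the condition number. Theirs is the only earlier proof of \eqref{eq:rate} that we know.

Their \emph{core-swap} algorithm mixes the uniform distributions on two balls. A stability theorem for empirical risk minimization (ERM) places one ball inside the other. The mixing weight is solved from a likelihood-ratio equation and then estimated in two regimes of $\eps$. Two further theorems, on the generalization of ERM and on its computation, complete the upper bound. Their lower bound combines a packing of a spherical shell, a Chernoff bound, and a weighted version of the packing method from differential privacy.

\begin{center}
\fbox{\parbox{0.78\linewidth}{\textbf{Question.} Can both sides of \eqref{eq:rate} be proved directly from the definitions, in a way that makes the exponent $2/(d+2)$ evident?}}
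\end{center}

\paragraph{Our contributions.}
We give such a proof. Table~\ref{tab:comparison} lists what it removes.
\begin{enumerate}
    \item \textbf{The upper bound by shrinking.} Theorem~\ref{thm:upper} obtains every guarantee of \cite[Theorem~1]{rkl26} under the same assumptions: pure unlearning, the risk bound, and the running time. It does so with a new unlearner whose parameters need no calibration and whose unlearning guarantee does not depend on any property of the loss.
    \item \textbf{The lower bound without packing.} Theorem~\ref{thm:lower} recovers \cite[Theorem~2]{rkl26} and extends it to every fixed $\delta<1$. The only tail bound it uses is Markov's inequality.
\end{enumerate}
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the complete proofs and do not rely on the appendix.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:rate}, with $q=e^{-\eps/(d+2)}$.}
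\label{tab:comparison}
\footnotesize
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.32\linewidth}}
\toprule
Step & Regehr, Kamath, and Lowy~\cite{rkl26} & This paper\\
\midrule
Unlearning & Cited ERM stability; likelihood ratio computed region by region & Both densities lie in $[q^2,q^{-d}]$\\[0.4em]
Cost of the noise & Truncated radius; mixing weight estimated in two regimes & $\E\lambda^2\le 2q^2$ for the shrinking factor $\lambda$\\[0.4em]
Optimization and sampling error & Cited ERM generalization; cited convergence of gradient descent & One gradient-step inequality and the variance of a sum\\[0.4em]
Lower bound & Case split on the risk; shell packing; Chernoff and Markov; weighted packing lemma & Markov; one comparison of second moments\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
Shrinking a convex body by a factor $q$ toward any of its own points keeps it inside the body and multiplies its volume by exactly $q^d$. Take a uniform point of the body, leave it alone with probability $q^2$, and shrink it otherwise. Relative to the uniform distribution, the result has density between $q^2$ and $q^{-d}$, whichever point we shrink toward. The likelihood ratio between two targets is therefore at most $q^{-(d+2)}$, while the mean squared distance to the target is of order $q^2$. Setting $q^{-(d+2)}=e^\eps$ gives the exponent in \eqref{eq:rate}.

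The lower bound runs this reasoning backward. After a little smoothing, the dry run of any accurate unlearner must have density bounded below throughout a ball. This forces its second moment to be large, whereas accuracy forces it to be small.

We keep three ideas from \cite{rkl26}: a wide noise component that depends only on the retained data, hard distributions whose informative samples can all be deleted, and the use of the dry run's second moment. Shrinking, clipping, and volume arguments also have precedents, which are credited in Appendix~\ref{app:related}.

\subsection{Preliminaries}

We use the model of \cite{rkl26}. Norms are Euclidean, $\bB_d$ is the closed unit ball, and $\Pi_K$ is the projection onto a closed convex set $K$, which is a $1$-Lipschitz map. Fix $\eps\ge0$ and integers $1\le m<n$. As in \cite{rkl26}, asymptotic upper bounds assume $n-m=\Omega(n)$. For a dataset $T$, put $\widehat F_T:=\frac1{|T|}\sum_{z\in T}f(\cdot,z)$.

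\begin{assumption}\label{ass:sco}
The set $\WW$ is closed, convex, and of finite diameter $D$. Each $f(\cdot,z)$ is differentiable, $L$-Lipschitz, $\mu$-strongly convex, and $\beta$-smooth on $\WW$. The last two conditions mean that
\[
    \tfrac\mu2\|u-w\|^2\le f(u,z)-f(w,z)-\langle\nabla f(w,z),u-w\rangle\le\tfrac\beta2\|u-w\|^2
    \qquad(u,w\in\WW).
\]
The minimizer $w^*$ of $F_P$ over $\WW$ satisfies $\nabla F_P(w^*)=0$.
\end{assumption}

Write $\kappa:=\beta/\mu$. The Lipschitz condition gives $\|\nabla f\|\le L$.\footnote{If $\WW$ has empty interior, gradients are taken within its affine hull. This changes no projected gradient step.} It follows that $D\le2L/\mu$, because $\mu\|u-w\|^2\le\langle\nabla f(u,z)-\nabla f(w,z),u-w\rangle\le2L\|u-w\|$.

\paragraph{Approximate unlearning.}
An unlearner is a randomized map $\talg(U,Z)$ that sees both the request and the entire dataset.

\begin{definition}\label{def:unlearning}
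$\talg$ satisfies \emph{$(\eps,\delta)$-unlearning} if, for all $Z\in\ZZ^n$, all $U\subseteq Z$ with $|U|\le m$, and all events $E$,
\[
    \Pr(\talg(U,Z)\in E)\le e^\eps\Pr(\talg(\emptyset,Z\setminus U)\in E)+\delta,
\]
and the same holds with the two runs exchanged. The case $\delta=0$ is called \emph{$\eps$-unlearning}.
\end{definition}

\begin{definition}\label{def:risk}
Call a sample size $N$ and a request rule $U(Z)\subseteq Z$ \emph{admissible} if $n-m\le N\le n$ and $|Z\setminus U(Z)|\ge n-m$ for all $Z\in\ZZ^N$. The unlearner has \emph{expected excess unlearning risk} $\alpha$ if, for every $P$ and all admissible $N$ and $U(\cdot)$,
\[
    \E_{\talg,\,Z\sim P^N}\big[F_P(\talg(U(Z),Z))-F_P^*\big]\le\alpha .
\]
\end{definition}

\section{The Upper Bound for $\eps$-Unlearning}\label{sec:upper}

This section attains the rate \eqref{eq:rate} with $\delta=0$. For a dataset $T$, let $w_T$ be the result of $k:=\lceil\kappa\ln(4n)\rceil$ projected gradient steps
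\[
    w\mapsto\Pi_\WW\big(w-\nabla\widehat F_T(w)/\beta\big),
\]
started at a fixed point of $\WW$ chosen independently of the data.

\paragraph{Our algorithm.}
The retained data determine a ball $B$, and the deleted data affect only which point of $B$ we shrink toward. That point is the full-data model, clipped to $B$.

\begin{algorithm}[h]
\caption{Clip-and-shrink $\eps$-unlearning}
\label{alg:shrink}
\begin{algorithmic}[1]
    \REQUIRE Dataset $Z$; request $U\subseteq Z$; parameters $q:=e^{-\eps/(d+2)}$ and $r:=\frac{Lm}{\mu(n-m)}$
    \STATE Set $B\gets w_{Z\setminus U}+r\bB_d$ and $x\gets\Pi_B(w_Z)$
    \STATE Draw $V\sim\Unif(B)$; independently, set $\lambda\gets1$ with probability $q^2$ and $\lambda\gets q$ otherwise
    \RETURN $\Pi_\WW(X)$, where $X:=x+\lambda(V-x)$
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees of Algorithm~\ref{alg:shrink}.}
The following is \cite[Theorem~1]{rkl26}, with Algorithm~\ref{alg:shrink} in place of core-swap and with explicit constants.

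\begin{theorem}[Main upper bound]\label{thm:upper}
Under Assumption~\ref{ass:sco}, Algorithm~\ref{alg:shrink} satisfies $\eps$-unlearning. It makes $O(\kappa n\log n)$ gradient and projection queries, spends $O(d)$ time on randomization, and has expected excess unlearning risk
\[
    \alpha=\kappa\frac{L^2}{\mu}\cdot\frac{16n+8m^2q^2}{(n-m)^2}
    =O\left(\kappa\frac{L^2}{\mu}\left(\frac1n+\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}\right)\right).
\]
For mean estimation, where $\WW=\ZZ=\bB_d$ and $f(w,z)=\frac12\|w-z\|^2$, this is $O\big(1/n+(m/n)^2e^{-2\eps/(d+2)}\big)$.
\end{theorem}

The proof has two ingredients. Proposition~\ref{prop:shrink} handles the randomization, and Lemma~\ref{lem:gd} will show that $x$ is close to the population minimizer.

\begin{proposition}[Shrinking]\label{prop:shrink}
Algorithm~\ref{alg:shrink} satisfies $\eps$-unlearning, and $\E\|X-x\|^2\le8q^2r^2$ on every input.
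\end{proposition}

\begin{proof}
With probability $q^2$ we have $X=V$. Otherwise $X$ is uniform on $(1-q)x+qB$, which lies in $B$ by convexity and has volume $q^d\Vol(B)$. Hence, for every event $E$,
\begin{equation}\label{eq:sandwich}
    q^2\Pr(V\in E)\le\Pr(X\in E)\le q^{-d}\Pr(V\in E).
\end{equation}
The runs $\talg(U,Z)$ and $\talg(\emptyset,Z\setminus U)$ use the same ball $B$. So their values of $\Pr(X\in E)$ are within a factor $q^{-(d+2)}=e^\eps$ of each other, and applying $\Pi_\WW$ preserves this. Finally, $\|X-x\|\le2r\lambda$ and $\E\lambda^2\le2q^2$.
\end{proof}

The next lemma is the usual analysis of a gradient step, with an arbitrary point $u$ in place of the empirical minimizer.

\begin{lemma}[Distance to an arbitrary point]\label{lem:gd}
For every dataset $T$ and every $u\in\WW$,
\[
    \|w_T-u\|\le\frac{L}{\mu\sqrt n}+\frac{\|\nabla\widehat F_T(u)\|}{\mu}.
\]
\end{lemma}

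\begin{proof}
Write $F=\widehat F_T$. A step from $w$ lands at the minimizer $w^+$ over $\WW$ of
$\phi(v):=F(w)+\langle\nabla F(w),v-w\rangle+\frac\beta2\|v-w\|^2$. Therefore
\begin{align*}
    F(u)-\frac{\|\nabla F(u)\|^2}{2\mu}\le F(w^+)\le\phi(w^+)
    &\le\phi(u)-\frac\beta2\|w^+-u\|^2\\
    &\le F(u)+\frac{\beta-\mu}2\|w-u\|^2-\frac\beta2\|w^+-u\|^2 .
\end{align*}
The four inequalities use, in order, strong convexity of $F$ at $u$, smoothness of $F$, $\beta$-strong convexity of $\phi$ at its minimizer, and strong convexity of $F$ at $w$. Rearranging gives
\begin{equation}\label{eq:step}
    \|w^+-u\|^2\le\Big(1-\frac1\kappa\Big)\|w-u\|^2+\frac1\kappa\cdot\frac{\|\nabla F(u)\|^2}{\mu^2}.
\end{equation}
After $k$ steps, $\|w_T-u\|^2\le e^{-k/\kappa}D^2+\|\nabla F(u)\|^2/\mu^2$, and $e^{-k/\kappa}D^2\le L^2/(\mu^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Unlearning.} This is part of Proposition~\ref{prop:shrink}.

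\textbf{Runtime.} There are $2k$ gradient steps, each using at most $n$ gradients and one projection, followed by a final projection. Clipping to $B$ and sampling $V$ take $O(d)$ time, since $t^{1/d}g/\|g\|$ is uniform on $\bB_d$ for independent $t\sim\Unif[0,1]$ and $g\sim N(0,I_d)$.

\textbf{Excess risk.} Fix admissible $N$ and $U(\cdot)$. Let $Z\sim P^N$ and $S:=Z\setminus U(Z)$, and put
\[
    G:=\sum_{z\in Z}\nabla f(w^*,z),\qquad
    \Delta:=\frac{L}{\mu\sqrt n}+\frac{\|G\|}{\mu(n-m)}.
\]
The summands of $G$ are independent, have mean zero, and have norm at most $L$. Thus $\E\|G\|^2\le nL^2$, which gives $\E\Delta^2\le\frac{4nL^2}{\mu^2(n-m)^2}$. Deleting any $m$ or fewer summands moves the sum by at most $mL$. So Lemma~\ref{lem:gd} with $u=w^*$ yields
\[
    \|w_Z-w^*\|\le\Delta\qquad\text{and}\qquad\|w_S-w^*\|\le\Delta+r .
\]
The second inequality says that $w^*$ is within distance $\Delta$ of $B$. Hence
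\[
    \|x-w^*\|\le\|\Pi_B(w_Z)-\Pi_B(w^*)\|+\|\Pi_B(w^*)-w^*\|\le2\Delta .
\]
Now smoothness, $\nabla F_P(w^*)=0$, and Proposition~\ref{prop:shrink} give
\[
    \E\big[F_P(\Pi_\WW(X))-F_P^*\big]
    \le\frac\beta2\E\|X-w^*\|^2
    \le\beta\big(4\E\Delta^2+8q^2r^2\big)
    \le\frac{\beta L^2}{\mu^2}\cdot\frac{16n+8m^2q^2}{(n-m)^2}.
\]
Mean estimation satisfies Assumption~\ref{ass:sco} with $L=2$ and $\mu=\beta=1$, so it is a special case.
\end{proof}

\section{The Lower Bound for $(\eps,\delta)$-Unlearning}\label{sec:lower}

We now show that no unlearner improves on \eqref{eq:rate}, starting with mean estimation. Let $\theta_P$ denote the mean of $P$.

\begin{theorem}\label{thm:lower}
Let $\talg$ satisfy $(\eps,\delta)$-unlearning with $\delta<1$. Suppose that
\[
    \E_{\talg,\,Z\sim P^N}\|\talg(U(Z),Z)-\theta_P\|^2\le\alpha
\]
for every distribution $P$ on $\bB_d$ and all admissible $N$ and $U(\cdot)$. Then
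\[
    \alpha\ge\max\left\{\frac1{6(n+2)},\ \frac{(1-\delta)^4}{162}\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}\right\}.
\]
\end{theorem}

The first term is the classical Bayes risk for the bias of a coin. Take $N=n$ and no deletions. Draw $p\sim\Unif[0,1]$, and let each sample be a fixed unit vector with probability $p$ and zero otherwise. The number $j$ of nonzero samples is uniform on $\{0,\dots,n\}$, and the posterior of $p$ is $\mathrm{Beta}(j+1,n-j+1)$. So $\alpha$ is at least the mean posterior variance,
\[
    \frac1{n+1}\sum_{j=0}^n\frac{(j+1)(n-j+1)}{(n+2)^2(n+3)}=\frac1{6(n+2)} .
\]
Before proving the second term, we record the consequence for SCO.

\begin{corollary}
Fix $\delta<1$. For all $L>0$ and $\beta\ge\mu>0$, there is a loss satisfying Assumption~\ref{ass:sco} on which every $(\eps,\delta)$-unlearner has expected excess unlearning risk
\[
    \Omega\left(\frac{L^2}{\mu}\left(\frac1n+\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}\right)\right).
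\]
\end{corollary}

\begin{proof}
Take $R=L/(2\mu)$, $\WW=R\bB_d$, $\ZZ=\bB_d$, and $f(w,z)=\frac\mu2\|w-Rz\|^2$. Assumption~\ref{ass:sco} holds, and $F_P(w)-F_P^*=\frac{L^2}{8\mu}\|w/R-\theta_P\|^2$. Apply Theorem~\ref{thm:lower} to $\talg/R$.
\end{proof}

\paragraph{Lower-bound intuition.}
As observed in \cite{rkl26}, a mean of norm about $m/n$ can be carried entirely by $m$ samples, whose deletion leaves only zeros. The dry run on the all-zero dataset must therefore sometimes land near each such mean. We use all of these means at once, by reading the probability of landing near $\theta$ as a density in $\theta$.

Let $\mathbf 0_{n-m}$ be the dataset of $n-m$ zeros, and set
\[
    Y:=\talg(\emptyset,\mathbf 0_{n-m}),\qquad
    \gamma:=\frac{1-\delta}3,\qquad
    \eta:=\frac{\gamma m}n,\qquad
    s:=\sqrt{\alpha/\gamma}>0 .
\]

\begin{lemma}\label{lem:near}
For every $\theta\in\eta\bB_d$, we have $\Pr(\|Y-\theta\|\le s)\ge\gamma e^{-\eps}$.
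\end{lemma}

\begin{proof}
Let $P$ put mass $\eta$ at $\theta/\eta$ and the remaining mass at $0$, so that $\theta_P=\theta$. Draw $Z\sim P^n$, and let $U(Z)$ delete exactly $m$ samples, taking nonzero ones first. The expected number of nonzero samples is at most $\gamma m$. By Markov's inequality, $Z\setminus U(Z)=\mathbf 0_{n-m}$ except with probability at most $\gamma$. Hence
\[
    1-\gamma\le\Pr\big(\|\talg(U(Z),Z)-\theta\|\le s\big)\le\gamma+e^\eps\Pr(\|Y-\theta\|\le s)+\delta .
\]
The left inequality is Markov's inequality for the squared error. The right one applies Definition~\ref{def:unlearning} to each $Z$ with $Z\setminus U(Z)=\mathbf 0_{n-m}$. Since $1-\delta-2\gamma=\gamma$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\xi\sim\Unif(\bB_d)$ be independent of $Y$. The density of $Y+s\xi$ at $\theta$ is $\Pr(\|Y-\theta\|\le s)/\Vol(s\bB_d)$. So Lemma~\ref{lem:near} says that, everywhere on $\R^d$,
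\begin{equation}\label{eq:dominate}
    \gamma e^{-\eps}(\eta/s)^d\cdot(\text{density of }\eta\xi)\ \le\ \text{density of }Y+s\xi .
\end{equation}
We compare second moments. Put $c:=\E\|\xi\|^2=d/(d+2)\ge1/3\ge\gamma$. The accuracy hypothesis for the point mass at $0$, with $N=n-m$ and no deletions, gives $\E\|Y\|^2\le\alpha=\gamma s^2\le cs^2$. Therefore
\[
    \gamma e^{-\eps}(\eta/s)^d\cdot c\eta^2\le\E\|Y+s\xi\|^2=\E\|Y\|^2+cs^2\le2cs^2 .
\]
This reads $s^{d+2}\ge\frac\gamma2e^{-\eps}\eta^{d+2}$. Raising it to the power $2/(d+2)\le1$ gives
\[
    \alpha=\gamma s^2\ge\frac{\gamma^2}2\,\eta^2e^{-2\eps/(d+2)}
    =\frac{(1-\delta)^4}{162}\Big(\frac mn\Big)^2e^{-2\eps/(d+2)}.\qedhere
\]
\end{proof}

\section{Conclusion}

Both halves of the theorem of Regehr, Kamath, and Lowy come from one balance. Locating the full-data model to relative accuracy $q$ requires relative density about $q^{-d}$ near it. An accurate dry run can spread only about $q^2$ of its mass over the possible locations. Unlearning caps the ratio of these quantities at $e^\eps$.

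The condition-number gap between the two bounds, raised in \cite{rkl26}, remains open. Proposition~\ref{prop:shrink} certifies unlearning for any convex body determined by the retained data and any target inside it. Other bodies and cheaper optimizers can therefore be tried without a new unlearning analysis.

\begin{thebibliography}{GGHvdM20}

\bibitem[Bec17]{beck17}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[BK99]{bk99}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Bub15]{bub15}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.

\bibitem[CY15]{cy15}
Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. In \emph{IEEE Symposium on Security and Privacy}, 2015.

\bibitem[DK26]{dk26}
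N.~Doikov and A.~Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.

\bibitem[DW13]{dw13}
J.~C. Duchi and M.~J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem[GGHvdM20]{gghv20}
C.~Guo, T.~Goldstein, A.~Hannun, and L.~van der Maaten. Certified data removal from machine learning models. In \emph{ICML}, 2020.

\bibitem[GV12]{gv12}
Q.~Geng and P.~Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

\bibitem[HT10]{ht10}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[KAJ$^+$25]{kaj25}
A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui, and S.~Koyejo. Certified unlearning for neural networks. arXiv:2506.06985, 2025.

\bibitem[LWL$^+$20]{lwl20}
Z.~Li, T.~Wang, M.~Lopuha\"a-Zwakenberg, N.~Li, and B.~\v{S}kori\'c. Estimating numerical distributions under local differential privacy. In \emph{SIGMOD}, 2020. arXiv:1912.01051.

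\bibitem[RKL26]{rkl26}
M.~Regehr, G.~Kamath, and A.~Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

\bibitem[SAKS21]{saks21}
A.~Sekhari, J.~Acharya, G.~Kamath, and A.~T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. In \emph{NeurIPS}, 2021.

\bibitem[WXY$^+$19]{wxy19}
N.~Wang, X.~Xiao, Y.~Yang, J.~Zhao, S.~C. Hui, H.~Shin, J.~Shin, and G.~Yu. Collecting and analyzing multidimensional data with local differential privacy. In \emph{ICDE}, 2019. arXiv:1907.00782.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional Related Work}\label{app:related}

\paragraph{Certified unlearning.}
Definition~\ref{def:unlearning} goes back to Sekhari et al.~\cite{saks21}, and Definition~\ref{def:risk} is due to \cite{rkl26}. Koloskova et al.~\cite{kaj25} earlier used clipping to certify unlearning without assumptions on the loss. Doikov and Koloskova~\cite{dk26} study the optimization complexity of unlearning, which we do not try to improve.

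\paragraph{Two-level densities.}
Proposition~\ref{prop:shrink} amounts to a locally private release of a point of $B$. In one dimension, its density has the same shape as the piecewise mechanism of Wang et al.~\cite{wxy19}, with different parameters. Core-swap is similarly related to the square wave mechanism of Li et al.~\cite{lwl20}. The one-dimensional rate $e^{-2\eps/3}$ already appears for the staircase mechanism of Geng and Viswanath~\cite{gv12}.

\paragraph{Convexity and volume.}
Shrinking a convex body toward a good point is a standard device. It appears in the analysis of the center-of-gravity method \cite[Section~2.1]{bub15} and in Blum and Kalai's analysis of universal portfolios~\cite{bk99}. Lemma~\ref{lem:gd} adapts the textbook proximal-gradient argument \cite[Chapter~10]{beck17}. Packing lower bounds for privacy were developed by Hardt and Talwar~\cite{ht10}. Duchi and Wainwright~\cite{dw13} replace packings by volumes in Fano's method, and Section~\ref{sec:lower} is in the same spirit.

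\section{The Weaker Utility Requirement}

Appendix~B of \cite{rkl26} asks for accuracy only when $N=n$, and shows that $e^{-2\eps/(d+2)}$ then becomes $e^{-2\eps/d}$ for $d\ge2$. The expected-risk form of this result also follows from \eqref{eq:sandwich} and \eqref{eq:dominate}.

\paragraph{Upper bound.}
Run Algorithm~\ref{alg:shrink} with $q=e^{-\eps/d}$, but force $\lambda=1$ on datasets of size less than $n$. For an empty request the two runs coincide. For a nonempty request the dry run has $X=V$, so \eqref{eq:sandwich} gives $\eps$-unlearning, because $q^2\ge e^{-\eps}$ and $q^{-d}=e^\eps$. The risk calculation at $N=n$ holds for every $q\in(0,1]$.

\paragraph{Lower bound.}
The coin argument and inequality \eqref{eq:dominate} use accuracy only at $N=n$. Comparing total masses in \eqref{eq:dominate} gives $\gamma e^{-\eps}(\eta/s)^d\le1$. Hence $s\ge\gamma\eta e^{-\eps/d}$, and $\alpha\ge\gamma^5(m/n)^2e^{-2\eps/d}$.

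\section{The Guarantees for Core-Swap Itself}

Theorem~1 of \cite{rkl26} is phrased for core-swap. For readers who want that particular algorithm, we condense the original argument, restoring the stability bound and the case split that Algorithm~\ref{alg:shrink} avoids.

Let $\hat w_T$ minimize $\widehat F_T$ over $\WW$, and let $S=Z\setminus U$. With $q$ and $r$ as in Algorithm~\ref{alg:shrink}, set
\[
    \rho=\frac{L}{\mu\sqrt n},\quad r'=2r+2\rho,\quad\tau=r'\min\{1,2q\},\quad
    t=\frac{\tau}{\tau+r'},\quad p=\frac1{1+(e^\eps-1)t^d}.
\]
Core-swap computes deterministic points $\tilde w_T$ within distance $\rho$ of $\hat w_T$, for $T=Z$ and $T=S$. It samples uniformly from $\tilde w_S+(\tau+r')\bB_d$ with probability $p$, and from $\tilde w_Z+\tau\bB_d$ otherwise. It then projects onto $\WW$. One may take $\tilde w_T=w_T$: for $u=\hat w_T$, the chain in Lemma~\ref{lem:gd} can start from $F(u)\le F(w^+)$, which removes the gradient term. This gives the running time.

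By strong convexity and the optimality of $\hat w_S$ and $\hat w_Z$,
\[
    \frac{\mu|S|}2\|\hat w_Z-\hat w_S\|^2
    \le\sum_{z\in S}\big(f(\hat w_Z,z)-f(\hat w_S,z)\big)
    \le\sum_{z\in U}\big(f(\hat w_S,z)-f(\hat w_Z,z)\big)
    \le mL\|\hat w_Z-\hat w_S\| .
\]
Thus $\|\tilde w_Z-\tilde w_S\|\le r'$, and the small ball lies in the large one in both runs. Relative to the uniform distribution on the large ball, the density is $pe^\eps$ on the small ball and $p$ elsewhere. This proves $\eps$-unlearning.

The small ball has mass $pe^\eps t^d\le1$. If $2q\le1$, then $t\ge q$, and so $p\le q^2$. Otherwise $p\le1\le4q^2$. The mean squared distance from the sample to $\tilde w_Z$ is therefore at most $\tau^2+p(3r')^2\le40q^2r'^2$. Finally, \eqref{eq:step} with $w=w^+=\hat w_Z$ and $u=w^*$ gives $\|\tilde w_Z-w^*\|\le\Delta$. The risk is then at most $\beta(\E\Delta^2+40q^2r'^2)$, which has the order stated in Theorem~\ref{thm:upper}.

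\end{document}
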